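\documentclass[10pt,draftclsnofoot]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\logit}{logit}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Feedback capacity of binary-input memoryless channels with a limited transition rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A memoryless channel with binary inputs and arbitrary outputs is studied with noiseless feedback and a limit on the average number of input transitions. The feedback capacity is determined for every such channel, and more generally under an average cost on pairs of consecutive inputs. It is expressed through a sequential test whose two thresholds are the only free parameters. Closed forms follow for the BSC and, for two-level waveforms with an arbitrarily fast clock, for the white Gaussian channel and the Poisson channel without dark current. For finite channels with positive entries, we identify exactly the transition rates at which the capacity is not analytic. In particular, if such a channel has two outputs and its two log-likelihood ratios have an irrational quotient, then there is a critical rate below which the second derivative of the capacity fails to exist on a dense set, and no finite $Q$-graph gives a tight bound.
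\end{abstract}

\section{Introduction}
Consider a waveform with the two levels $\pm\sqrt P$, received in white Gaussian noise of spectral density $N_0/2$. If the waveform may switch arbitrarily often, the capacity is $P/N_0$ nats per second, with or without feedback. Now allow only $\nu$ sign changes per second on average, at the ticks of an arbitrarily fast clock. One of our results is that the feedback capacity becomes
\begin{equation}\label{eq:intro}
C=\nu\theta,\qquad\text{where}\qquad \theta+\sinh\theta=\frac{2P}{N_0\nu}.
\end{equation}
On a discrete channel, the same constraint can have a very different effect. Take the binary-input binary-output (BIBO) channel with crossover probabilities $1/4$ and $1/2$. We will prove that its feedback capacity is continuously differentiable in the permitted transition rate, but \emph{nowhere analytic} below a critical rate. Both facts come from one capacity formula, valid for every binary-input memoryless channel.

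The transition rate measures the power dissipated by a bus \cite{RSH} and plays the role of bandwidth for two-level signals. For noisy channels, restrictions of this kind have been treated by bounds; see \cite{BS,CS} for the Gaussian channel and \cite{SL} for the Poisson channel, whose unrestricted capacity is classical \cite{Kabanov}. With feedback, an input constraint with memory leads to a dynamic program (DP) \cite{YKT}. Sabag, Permuter and Kashyap solved this DP under the no-repeated-ones constraint, for the erasure channel \cite{SPKbec} and then for the BIBO channel \cite{SPK}. The $(0,k)$-constrained erasure channel was solved in \cite{PSP}.

The solution in \cite{SPK} is described by a $Q$-graph, that is, a finite automaton driven by the outputs. Such graphs give single-letter upper bounds \cite{SPP}, and \cite{SPP,SHP} ask whether a finite graph always suffices. The survey \cite[Sec.~4.4]{survey} records that one does in every explicitly solved case. For finite channels with positive entries under the transition constraint, we determine the exact size of the smallest tight graph. It is governed by the arithmetic of the log-likelihood ratios, and for almost every BIBO channel it is infinite at low transition rates. The same arithmetic locates the singularities of the capacity.

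Our starting point is the S-channel scheme of \cite{SPK}, which sends one bit until a stopping rule is met. Here the stopping rule is Wald's sequential test \cite{Wald}. Concave value functions were used for feedback capacity in \cite{PCVW}, and the optimality of a band policy under proportional costs is classical in cash management \cite{EF}. The main technical step is a second-order analysis of the capacity in the thresholds. It shows that a singularity appears whenever the test can move from one threshold exactly onto the other.

Section~\ref{sec:def} sets up the problem and Section~\ref{sec:main} states the main results. Section~\ref{sec:input} describes the optimal input and treats general costs. The DP is solved in Section~\ref{sec:dp}, the continuous-time channels in Section~\ref{sec:ct}, and the singularities are analyzed in Section~\ref{sec:pert}. Section~\ref{sec:end} concludes, and technical proofs are placed in the appendices.

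\section{Notation and problem definition}\label{sec:def}
Logarithms are natural, $\bar x=1-x$, $\logit x=\log(x/\bar x)$, and $H_2$ is the binary entropy. The point of $[a,b]$ nearest to $x$ is $\clip(x;a,b)$. Signs $\sigma\in\{-,+\}$ are identified with $-1$ and $+1$.

The channel is memoryless, with inputs in $\{0,1\}$ and outputs in a standard Borel space $\mathcal Y$. Its output laws $W_0\ne W_1$ have densities $w_0,w_1$ with respect to a measure $\mu$. For an input that equals $1$ with probability $\delta$, define
\[
q_\delta=\bar\delta w_0+\delta w_1,\qquad b(\delta,y)=\frac{\delta w_1(y)}{q_\delta(y)},\qquad \lambda(y)=\log\frac{w_1(y)}{w_0(y)} .
\]
Thus $b$ is the posterior, and $\logit b(\delta,y)=\logit\delta+\lambda(y)$. The mutual information $I(\delta)$ is continuous and strictly concave, with maximizer $p_0$. The channel is called \emph{positive} if $\mathcal Y$ is finite and $W_x(y)>0$ for all $x,y$.

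\begin{definition}
A feedback code of length $n$ has a uniform message $M$, encoding functions $X_t=f_t(M,Y^{t-1})$ and a decoder. Given a cost $c:\{0,1\}^2\to\mathbb R$, the capacity $C(\Gamma)$ is the supremum of the rates achievable with vanishing average error probability by codes that satisfy
\[
\E\sum_{t=2}^n c(X_{t-1},X_t)\le n\Gamma .
\]
Unless stated otherwise, $c$ is the \emph{transition cost} $c(x^-,x)=\mathbf 1\{x\ne x^-\}$.
\end{definition}

We also consider two continuous-time channels. The Gaussian channel is $dY_t=AX_t\,dt+dN_t$, with $N$ a standard Brownian motion, so that $A^2=2P/N_0$ in \eqref{eq:intro}. The Poisson channel produces counts with intensity $AX_t$. In both, the input is constant on slots of length $T_0$, which gives a discrete-time memoryless channel. The capacity per second is defined as the supremum over $T_0>0$. A code remains a code when its slots are subdivided, so this supremum equals the limit as $T_0\to0$ whenever that limit exists.

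\section{Main Results}\label{sec:main}
\subsection{Feedback capacity}
Fix thresholds $p=(p_-,p_+)$ with $0<p_-<p_+<1$. For $\sigma\in\{-,+\}$, draw $B\sim\mathrm{Bernoulli}(p_\sigma)$ and transmit $B,B,\ldots$. Stop at the first time $\tau\ge1$ at which $m=\Pr[B=1\mid Y^\tau]$ is outside $(p_-,p_+)$. Put $\sigma'=+$ if $m\ge p_+$, and $\sigma'=-$ otherwise. Define
\[
i_\sigma=I(B;Y^\tau),\qquad t_\sigma=\E\tau,\qquad k_\sigma=\E|m-p_{\sigma'}|,\qquad e_\sigma=\Pr[\sigma'\ne\sigma],
\]
and
\begin{equation}\label{eq:RK}
R(p)=\frac{e_-i_++e_+i_-}{e_-t_++e_+t_-},\qquad K(p)=\frac{e_-k_++e_+k_-}{e_-t_++e_+t_-}.
\end{equation}

\begin{theorem}[Capacity]\label{th:cap}
For any binary-input memoryless channel with $W_0\neq W_1$, let $\Gamma_0=p_0\bar p_0\int|w_1-w_0|\,d\mu$. If $\Gamma\ge\Gamma_0$, then $C(\Gamma)=I(p_0)$. If $0<\Gamma<\Gamma_0$, then
\begin{equation}\label{eq:cap}
C(\Gamma)=\max\{R(p):K(p)=\Gamma\}<I(p_0),
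\end{equation}
and the maximizing pair is unique.
\end{theorem}

The proof appears in Section~\ref{sec:dp}. For the BSC, the maximization can be removed.

\begin{corollary}[BSC]\label{co:bsc}
Let the crossover probability be $\alpha\in(0,\frac12)$, and put $a=\log(\bar\alpha/\alpha)$. For $L>0$, let
\[
k=\lceil L/a\rceil,\qquad \ell_j=ja-\frac L2,\qquad u_j=\cosh\frac{\ell_j}{2}\,\sinh\frac{(k-j)a}{2},\qquad S=\sum_{j=0}^{k-1}u_j .
\]
As $L$ runs over $(0,\infty)$, the graph of $C$ over $0<\Gamma<\Gamma_0=\frac12-\alpha$ is traced by
\[
\Gamma=\frac{(\frac12-\alpha)\sinh(\ell_k/2)}{S},\qquad
C=\frac1S\sum_{j=0}^{k-1}u_jH_2\!\left(\frac{\alpha+\bar\alpha e^{\ell_j}}{1+e^{\ell_j}}\right)-H_2(\alpha).
\]
\end{corollary}

\subsection{The Gaussian and Poisson channels}
The next two theorems use the clocked model of Section~\ref{sec:def}, with $A,\nu>0$.

\begin{theorem}[Gaussian channel]\label{th:gauss}
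Let $\theta>0$ solve $\theta+\sinh\theta=A^2/\nu$.
\begin{enumerate}
\item For inputs in $\{-1,1\}$ with at most $\nu$ transitions per second on average, the feedback capacity is $\nu\theta$.
\item If $A^2/\nu\le2\sqrt2+2\log(1+\sqrt2)\approx4.59$, then $\nu\theta$ is also the feedback capacity for inputs in $[-1,1]$ with expected total variation at most $2\nu$ per second.
\item Without feedback, the capacity for the inputs of part 1) is at most $\frac{A^2}{2}\bigl(1-\frac{4A^2}{9(A^2+3\nu)}\bigr)$.
\end{enumerate}
\end{theorem}

As $\nu\to\infty$, the fraction of $A^2/2$ lost in part 1) is asymptotic to $\frac1{48}(A^2/\nu)^2$. Without feedback it is at least $(\frac4{27}+o(1))A^2/\nu$. Thus feedback changes the order of the loss.

\begin{theorem}[Poisson channel]\label{th:poisson}
For inputs in $\{0,1\}$ with at most $\nu$ transitions per second on average, the feedback capacity of the Poisson channel without dark current is
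\[
\min_{1/e\le p<1}\left\{Ar+\frac\nu2\left[\bar r\log\frac{p\,\bar r}{\bar p\,r}-\log(ep)\right]\right\},\qquad\text{where } r=-p\log p .
\]
\end{theorem}

\subsection{Singularities and $Q$-graphs}
In this subsection the channel is positive and $0<\Gamma<\Gamma_0$. The \emph{width} of the optimal pair in \eqref{eq:cap} is $L(\Gamma)=\logit p_+-\logit p_-$.

\begin{definition}
A number $L>0$ is \emph{resonant} if there is a word $y^n$ whose sums $S_j=\lambda(y_1)+\dots+\lambda(y_j)$ all lie in the closed interval between $0$ and $S_n$, and $|S_n|=L$. The \emph{orbit} $\mathcal O(L)$ is the set of points reachable from $0$ or from $L$ by steps $\lambda(y)$ without leaving $[0,L]$.
\end{definition}

\begin{theorem}[Singular set]\label{th:sing}
For a positive channel, $C$ is continuously differentiable on $(0,\Gamma_0)$, and $L(\cdot)$ is a decreasing homeomorphism of $(0,\Gamma_0)$ onto $(0,\infty)$. Moreover:
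\begin{enumerate}
\item If $L(\Gamma)$ is resonant, then $C$ is not twice differentiable at $\Gamma$.
\item If $L(\Gamma)$ is outside the closure of the resonant set, then $C$ is real-analytic near $\Gamma$.
\end{enumerate}
\end{theorem}

A $Q$-graph is a finite set $\mathcal Q$ with a map $g:\mathcal Q\times\mathcal Y\to\mathcal Q$. Let $U_g(\Gamma)$ be the maximum of $I(X;Y|Q)$ over the laws of $(X^-,Q,X)$ for which $\Pr[X\ne X^-]\le\Gamma$ and $(X,g(Q,Y))$ has the law of $(X^-,Q)$. Here $Y$ is the channel output for the input $X$. This is the bound of \cite{SPP}, in the convex form of \cite{SHP}, with the cost constraint added.

\begin{theorem}[Smallest tight graph]\label{th:Q}
For a positive channel and $0<\Gamma<\Gamma_0$, every $Q$-graph satisfies $U_g(\Gamma)\ge C(\Gamma)$. Equality holds for some $Q$-graph if and only if $\mathcal O(L(\Gamma))$ is finite. In that case, the least number of nodes is $|\mathcal O(L(\Gamma))|$.
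\end{theorem}

\begin{corollary}[Arithmetic dichotomy]\label{co:dich}
Let the channel be positive.
\begin{enumerate}
\item Suppose that all $\lambda(y)$ are integer multiples of one number. Then a tight $Q$-graph exists for every $\Gamma\in(0,\Gamma_0)$, and $C$ is analytic there apart from isolated points.
\item Otherwise, $\lambda$ takes two values $a_+>0$ and $-a_-<0$ with $a_+/a_-$ irrational. Define $\Gamma_c$ by $L(\Gamma_c)=a_++a_-$. Then no $Q$-graph is tight for any $\Gamma\in(0,\Gamma_c]$, and $C$ fails to be twice differentiable on a dense subset of $(0,\Gamma_c)$.
\item For a BIBO channel in case 2), $\Gamma_c$ is sharp: the conclusions of 1) hold on $(\Gamma_c,\Gamma_0)$.
\end{enumerate}
\end{corollary}

The example in the introduction has $a_+=\log2$ and $a_-=\log\frac32$. Theorem~\ref{th:sing} is proved in Section~\ref{sec:pert}, Theorem~\ref{th:Q} in Appendix~\ref{app:Q}, and the corollaries in Appendix~\ref{app:cor}.

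\begin{remark}
A function of $\Gamma$ built from entropies by finitely many maximizations and minimizations over finite-dimensional semialgebraic sets is definable in the o-minimal structure $\mathbb R_{\exp}$ \cite{Wilkie}. It is therefore twice differentiable outside a finite set \cite[Ch.~7]{vdD}. In case 2), no finite-letter formula of this kind equals $C$ on any subinterval of $(0,\Gamma_c)$.
\end{remark}

\section{The Optimal Input Distribution}\label{sec:input}
In this section the cost $c$ is arbitrary. For example, $c(x^-,x)=x^-x$ gives an average version of the no-repeated-ones constraint. Put
\[
\gamma=\tfrac12[c(0,1)+c(1,0)-c(0,0)-c(1,1)],\qquad
\Gamma_{\min}=\min\{c(0,0),c(1,1),\tfrac12[c(0,1)+c(1,0)]\}.
\]
The \emph{default input} is $U_t=X_{t-1}$ if $\gamma\ge0$, and $U_t=1-X_{t-1}$ if $\gamma<0$. The difference $c(X_{t-1},X_t)-|\gamma|\mathbf 1\{X_t\ne U_t\}$ is affine in $(X_{t-1},X_t)$. Hence, for some constants $c_0,c_1$, the total cost equals $\sum_t(c_0+c_1X_t+|\gamma|\mathbf 1\{X_t\ne U_t\})+O(1)$.

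For any causal input process, define
\[
m_t=\Pr[U_t=1\mid Y^{t-1}],\qquad \delta_t=\Pr[X_t=1\mid Y^{t-1}],\qquad k(m,\delta)=c_0+c_1\delta+|\gamma|\,|\delta-m| .
\]
Then $m_{t+1}=b(\delta_t,Y_t)$ if $\gamma\ge0$, and $m_{t+1}=1-b(\delta_t,Y_t)$ otherwise. Since $\Pr[X_t\ne U_t\mid Y^{t-1}]\ge|\delta_t-m_t|$,
\begin{equation}\label{eq:cost}
\E\sum_{t=2}^n c(X_{t-1},X_t)\ge\sum_{t=2}^n\E k(m_t,\delta_t)+O(1).
\end{equation}

\begin{definition}
The \emph{threshold input} with parameter $p=(p_-,p_+)$ starts with $X_1\sim\mathrm{Bernoulli}(p_+)$. It sends $X_t=U_t$, apart from two randomized corrections. If $m_t>p_+$, a default $1$ is replaced by $0$ with probability $1-p_+/m_t$. If $m_t<p_-$, a default $0$ is replaced by $1$ with probability $1-\bar p_-/\bar m_t$.
\end{definition}

For this input, $\delta_t=\clip(m_t;p_-,p_+)$ and \eqref{eq:cost} is an equality. Between two visits of $\delta_t$ to $\{p_-,p_+\}$, the encoder repeats one bit $B$, or alternates it if $\gamma<0$. Define $i_\sigma,t_\sigma,e_\sigma$ for such a cycle as before, and let $k_\sigma=\E\sum_{t=1}^\tau k(m_{t+1},\delta_{t+1})$. This extends \eqref{eq:RK} to all costs.

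\begin{lemma}\label{le:renewal}
For a threshold input with $0<p_-<p_+<1$, the Markov chain $(\delta_t)$ has a unique invariant law. The long-run averages of $\E I(\delta_t)$ and $\E k(m_t,\delta_t)$ are $R(p)$ and $K(p)$. If $\gamma\ge0$, then $e_-,e_+>0$.
\end{lemma}
\begin{proof}
From any starting value in $[p_-,p_+]$, the chain rule gives $\E\sum_{t\le\tau}I(\delta_t)=I(B;Y^\tau)\le\log2$. Since $I$ is bounded away from zero on $[p_-,p_+]$, we have $\E\tau<\infty$.

Let $\gamma\ge0$. The posterior at the end of a cycle has mean $p_\sigma$ and is not constant. It therefore falls on both sides of $p_\sigma$, so $e_\sigma>0$. Let $\gamma<0$. After one step, $m$ has mean $\bar p_\sigma$. Hence $e_+>0$ if $p_-+p_+\ge1$, and $e_->0$ otherwise.

In both cases, the cycle types form a two-state chain whose unique stationary law gives $+$ and $-$ weights proportional to $e_-$ and $e_+$. The Markov renewal-reward theorem completes the proof.
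\end{proof}

\begin{theorem}[General costs]\label{th:gen}
For any binary-input memoryless channel with $W_0\ne W_1$, any cost $c:\{0,1\}^2\to\mathbb R$ and any $\Gamma>\Gamma_{\min}$,
\[
C(\Gamma)=\min_{s\ge0}\{\rho(s)+s\Gamma\},\qquad\text{where}\qquad \rho(s)=\sup_{0<p_-<p_+<1}\{R(p)-sK(p)\}.
\]
\end{theorem}

\section{DP formulation and solution}\label{sec:dp}
\subsection{The Bellman equation}
The state is $m_t$, the action is $\delta_t$, and the reward at price $s$ is $I(\delta_t)-sk(m_t,\delta_t)$. For a continuous $h$ on $[0,1]$, let
\[
(\mathsf Ph)(\delta)=\int q_\delta(y)\,h(b(\delta,y))\,d\mu(y),
\]
with $1-b$ in place of $b$ if $\gamma<0$. Then $\E[h(m_{t+1})\mid Y^{t-1}]=(\mathsf Ph)(\delta_t)$. The operator $\mathsf P$ preserves continuity. It also preserves concavity, because the integrand is the perspective of $h$ evaluated at an affine function of $\delta$.

\begin{lemma}\label{le:bellman}
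For each $s\ge0$, there is a concave $s|\gamma|$-Lipschitz function $h$ such that, with $G=I+\mathsf Ph$,
\begin{equation}\label{eq:bellman}
\rho(s)+h(m)=\max_{0\le\delta\le1}\{G(\delta)-sk(m,\delta)\},\qquad 0\le m\le1 .
\end{equation}
The unique maximizer is $\clip(m;p_-,p_+)$, where $p_\pm\in[0,1]$ maximizes $G(\delta)-sc_1\delta\pm s|\gamma|\delta$.
\end{lemma}
\begin{proof}
Let $\mathsf Th$ denote the right side of \eqref{eq:bellman}. If $h$ is continuous and concave, the objective is jointly concave in $(m,\delta)$, so $\mathsf Th$ is concave. It is also $s|\gamma|$-Lipschitz, and $\mathsf T$ is nonexpansive in the uniform norm. The concave $s|\gamma|$-Lipschitz functions vanishing at $0$ form a compact convex set. By Schauder's theorem, $h\mapsto\mathsf Th-(\mathsf Th)(0)$ has a fixed point. This gives \eqref{eq:bellman} with some constant $\rho$ in place of $\rho(s)$.

The function $G$ is strictly concave. Maximizing separately over $\delta\le m$ and $\delta\ge m$ gives the stated maximizer.

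Define the gap
\[
\Delta(m,\delta)=\rho+h(m)-G(\delta)+sk(m,\delta)\ge0 .
\]
For every input process, the terms in $h$ telescope, and
\begin{equation}\label{eq:gap}
\sum_{t=2}^n\E[I(\delta_t)-sk(m_t,\delta_t)]=n\rho-\sum_{t=2}^n\E\Delta(m_t,\delta_t)+O(1).
\end{equation}
Lemma~\ref{le:renewal} gives $\rho(s)\le\rho$. If admissible thresholds $p'$ tend to $(p_-,p_+)$, then $\Delta(m,\clip(m;p'_-,p'_+))\to0$ uniformly in $m$. Hence $\rho(s)=\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
For a code of rate $R$ with vanishing error probability,
\[
nR\stackrel{(a)}\le I(M;Y^n)+o(n)\stackrel{(b)}=\sum_{t=1}^n\E I(\delta_t)+o(n)\stackrel{(c)}\le n(\rho(s)+s\Gamma)+o(n).
\]
Here $(a)$ is Fano's inequality, $(b)$ is the chain rule for a memoryless channel, and $(c)$ follows from \eqref{eq:cost} and \eqref{eq:gap}.

For achievability, realize $N$ steps of a threshold input as $X_t=f_t(V^t,Y^{t-1})$, with independent uniform variables $V_t$. Restarting every $N$ steps makes $V^N\to Y^N$ a memoryless channel. Its mutual information is $\sum_t\E I(\delta_t)=NR(p)+o(N)$, and its expected cost, including the junction between blocks, is $NK(p)+o(N)$. The coding theorem for memoryless channels with an input cost \cite[Sec.~7.3]{Gallager} gives $C(\Gamma')\ge R(p)$ for all $\Gamma'>K(p)$.

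By time sharing, $C$ is concave and nondecreasing on $(\Gamma_{\min},\infty)$. Let $s\ge0$ be a supergradient at $\Gamma$. Then $R(p)\le C(\Gamma)+s(K(p)-\Gamma)$ for every $p$, so $\rho(s)+s\Gamma\le C(\Gamma)$.
\end{proof}

\subsection{The transition cost}
From now on $k(m,\delta)=|\delta-m|$. The solution of \eqref{eq:bellman} equals $G-\rho(s)$ on $[p_-,p_+]$, has slope $s$ to the left of this interval, and has slope $-s$ to its right. The next lemma is proved in Appendix~\ref{app:smooth}.

\begin{lemma}\label{le:smooth}
For $s>0$, we have $\rho(s)>0$ and $0<p_-<p_+<1$. The derivative $G'$ exists and is locally Lipschitz on $(0,1)$, and $G'(p_\pm)=\mp s$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:cap}]
Fix $s>0$. By \eqref{eq:gap}, the pair in Lemma~\ref{le:bellman} attains $\rho(s)$. Any pair $p'$ that attains $\rho(s)$ has zero average gap. Under $p'$, the event $m_t>\delta_t=p'_+$ has positive frequency, since $e_->0$ and the posterior after one step from $p'_+$ exceeds $p'_+$ with positive probability. A zero gap on this event forces $p'_+=p_+$. Similarly, $p'_-=p_-$. Thus the maximizer $p(s)$ is unique.

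Let $s_n\to s>0$. By the Arzel\`a--Ascoli theorem, a subsequence of the normalized solutions $h$ converges uniformly to a solution at price $s$. The thresholds, being maximizers of strictly concave functions, converge as well. By uniqueness, $p(s)$ is continuous.

The transition kernel of $(\delta_t)$ is weakly continuous, jointly in the state and in $p$, and its invariant law is unique. Hence this law, and with it $K(p)$, is continuous in $p$. Since $-K(p(s))$ is a subgradient of the convex function $\rho$, we conclude that
\begin{equation}\label{eq:rhoprime}
\rho\in C^1(0,\infty),\qquad \rho'(s)=-K(p(s)).
\end{equation}

As $s\to0$, we have $h\to0$ and $p_\pm(s)\to p_0$. Therefore $K(p(s))\to\E|b(p_0,Y)-p_0|=\Gamma_0$ and $R(p(s))\to I(p_0)$. As $s\to\infty$, the inequality $\rho(s)>0$ gives $K(p(s))\le(\log2)/s\to0$.

Every $\Gamma\in(0,\Gamma_0)$ thus equals $K(p(s))$ for some $s>0$. By Theorem~\ref{th:gen} and \eqref{eq:rhoprime}, $C(\Gamma)=\rho(s)+s\Gamma=R(p(s))$. Any other pair with $K=\Gamma$ has smaller $R$, since $p(s)$ is unique. Also $R(p(s))<I(p_0)$, because both thresholds are used with positive frequency. Letting $s\to0$ gives $C(\Gamma)=I(p_0)$ for $\Gamma\ge\Gamma_0$.
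\end{proof}

\section{Continuous Time: Proof of Theorems~\ref{th:gauss} and \ref{th:poisson}}\label{sec:ct}
We solve the Bellman equation approximately, with an error that vanishes with the slot length.

\begin{lemma}\label{le:verify}
Let $h$ be concave, with slope $s$ on $[0,p_-]$ and slope $-s$ on $[p_+,1]$, where $0<p_-<p_+<1$. Suppose that $I+\mathsf Ph-h\le\varrho+\epsilon$ on $[0,1]$, and $I+\mathsf Ph-h\ge\varrho-\epsilon$ on $[p_-,p_+]$. Then $|\rho(s)-\varrho|\le\epsilon$.
\end{lemma}
\begin{proof}
For any threshold input, $h(\delta_t)-h(m_t)\le s|\delta_t-m_t|$. Hence $R-sK$ is at most the long-run average of $\E(I+\mathsf Ph-h)(\delta_t)$. Equality holds for the thresholds $(p_-,p_+)$.
\end{proof}

By Theorem~\ref{th:gen}, the capacity per second at slot length $T_0$ is $\min_s\{\rho(s)/T_0+s\nu\}$. In each channel, we show that the nonnegative, nonincreasing functions $\rho(s)/T_0$ converge pointwise to a continuous limit. The convergence is then locally uniform and the minimizing prices stay bounded, so the minima converge too. The estimates below cover $s=0$ on taking $h=0$.

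\begin{proof}[Proof of Theorem~\ref{th:gauss}]
One slot is the channel $Y=\epsilon X+N$, with $\epsilon=A\sqrt{T_0}$ and $N$ standard normal. Let $X\in[-1,1]$ have mean $x$ and variance $v$. The posterior is the prior tilted by $\exp(\epsilon YX-\epsilon^2X^2/2)$. A cumulant expansion shows that its mean is $x'=x+\epsilon vY+O(\epsilon^2(1+Y^2))$, and that its divergence from the prior is $\frac12\epsilon^2vY^2+O(\epsilon^3(1+|Y|^3))$. Since $\E x'=x$, every $f$ with a Lipschitz second derivative satisfies
\begin{equation}\label{eq:slot}
I(X;Y)+\E f(x')-f(x)=\tfrac12\epsilon^2\bigl(v+v^2f''(x)\bigr)+O(\epsilon^3),
\end{equation}
uniformly over the law of $X$.

For $\vartheta>0$, put $z=\tanh(\vartheta/2)$, and let $f$ be an even function with
\[
f''(x)=-\frac{(z^2-x^2)^+}{(1-x^2)^2}.
\]
It is concave, and has slopes $\pm s/2$ outside $[-z,z]$, where integration gives
\[
s=\vartheta-\tfrac12(1-z^2)(\vartheta+\sinh\vartheta).
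\]
This price increases from $0$ to $\infty$ with $\vartheta$.

\emph{Part 1).} For a binary input, $v=1-x^2$, so $v+v^2f''(x)=1-\max(x^2,z^2)$. Lemma~\ref{le:verify}, with $h(\delta)=f(2\delta-1)$, gives $\rho(s)/T_0\to\frac12A^2(1-z^2)$. The capacity is therefore the minimum over $\vartheta$ of
\begin{equation}\label{eq:gaussmin}
\tfrac12A^2(1-z^2)+s\nu=\nu\vartheta+\tfrac12(1-z^2)\bigl[A^2-\nu(\vartheta+\sinh\vartheta)\bigr].
\end{equation}
Since $(1-z^2)(1+\cosh\vartheta)=2$, the derivative of \eqref{eq:gaussmin} is a negative multiple of the square bracket. The minimum is at $\vartheta=\theta$, and it equals $\nu\theta$.

\emph{Part 2).} Take $\vartheta=\theta$. The hypothesis is equivalent to $z^2\le\frac12$. In that case $v+v^2f''(x)$ is nondecreasing on $0\le v\le1-x^2$. Hence \eqref{eq:slot} is at most $\frac12\epsilon^2(1-z^2)+O(\epsilon^3)$ for every input law on $[-1,1]$. Apply this to each slot, conditionally on the past outputs. Between slots, use
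\[
f(\E[X_{t+1}|Y^t])-f(\E[X_t|Y^t])\le\tfrac s2\,\E\bigl[|X_{t+1}-X_t|\bigm|Y^t\bigr].
\]
The terms in $f$ telescope. By Fano's inequality, the capacity per second is at most $\nu\theta+O(\sqrt{T_0})$, and subdividing the slots removes the error term. Binary inputs achieve this bound by part 1).

\emph{Part 3).} Without feedback, the information on $[0,T]$ is $\frac12A^2\int_0^T(1-\E\hat X_t^2)\,dt$, where $\hat X_t$ is the causal conditional mean \cite{Duncan}. Put $D_t=Y_t-Y_{t-u}$. The input is independent of the noise, so $\E D_t^2\le u+A^2u^2$ and
\[
\E[\hat X_tD_t]=\E[X_tD_t]=A\int_0^u\E[X_tX_{t-r}]\,dr .
\]
By the transition constraint, the time average of $\E[X_tX_{t-r}]$ is at least $1-2\nu r-o(1)$ as $T\to\infty$. For $\nu u<1$, the Cauchy--Schwarz inequality then bounds the time average of $\E\hat X_t^2$ from below by $A^2u(1-\nu u)^2/(1+A^2u)-o(1)$. Take $u=1/(3\nu)$.
\end{proof}

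\begin{proof}[Proof of Theorem~\ref{th:poisson}]
One slot is equivalent to a Z-channel in which a $1$ is detected with probability $\epsilon=1-e^{-AT_0}$. After a detection the posterior is $1$, and otherwise it is $\delta-\epsilon\delta\bar\delta+O(\epsilon^2)$. Also $I(\delta)=-\epsilon\delta\log\delta+O(\epsilon^2)$. If $h'$ is Lipschitz, then uniformly in $\delta$,
\[
(I+\mathsf Ph-h)(\delta)=\epsilon\delta\,[-\log\delta-\varphi(\delta)]+O(\epsilon^2),
\]
where $\varphi(\delta)=h(\delta)+\bar\delta h'(\delta)-h(1)=-\int_\delta^1\bar x\,h''(x)\,dx$.

Fix $p\in(1/e,1)$ and $r=-p\log p<p$. Let $h''(x)=-(x-r)/(x^2\bar x)$ on $[r,p]$, and $h''=0$ elsewhere. Choose the linear part so that the outer slopes are $\pm s$. Integration gives
\[
2s=\bar r\log\frac{p\,\bar r}{\bar p\,r}-\log(ep),
\]
which increases from $0$ to $\infty$ with $p$.

On $[r,p]$ we have $\varphi(\delta)=-\log\delta-r/\delta$, so $\delta[-\log\delta-\varphi(\delta)]=r$. For $\delta>p$ this expression is $-\delta\log\delta\le r$. For $\delta<r$ it is again at most $r$, because $\varphi(\delta)=\varphi(r)$ and $-\log\delta-r/\delta$ is maximal at $\delta=r$. Lemma~\ref{le:verify} gives $\rho(s)/T_0\to Ar$, and the formula follows.
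\end{proof}

\section{Resonance Analysis: Proof of Theorem~\ref{th:sing}}\label{sec:pert}
\subsection{Preliminaries}
Fix a positive channel and a price $s>0$, and let $\theta_\pm=\logit p_\pm(s)$. For a small vector $\eta=(\eta_-,\eta_+)$, with maximum norm $|\eta|$, run the threshold input whose thresholds have logits $\theta_\pm+\eta_\pm$. Denote its rate and cost by $R_\eta$ and $K_\eta$.

The same outputs drive a \emph{reference walk} with the unperturbed thresholds:
\[
\ell_1=\theta_+,\qquad \ell_{t+1}=\clip(\ell_t+\lambda(Y_t);\theta_-,\theta_+).
\]
The function $\clip$ is monotone in its three arguments and commutes with translations. Hence the offset $\zeta_t=\logit\delta_t-\ell_t$ always lies between $\eta_-$ and $\eta_+$.

A new \emph{piece} begins whenever $\ell_t\in\{\theta_-,\theta_+\}$. Its type $\sigma$ is the sign of that threshold, and its offset $\zeta$ is the value of $\zeta_t$ at that time. For a quantity attached to each piece, $\langle\cdot\rangle$ denotes its expected sum per channel use. The limit is taken along a sequence of horizons on which the finitely many averages used below converge.

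\begin{lemma}\label{le:second}
There are constants $n_\sigma,\kappa_\sigma>0$ and $\xi_-<0<\xi_+$ with the following properties. As $(\epsilon,\eta)\to0$, the frequency of pieces of type $\sigma$ tends to $n_\sigma$, and
\begin{equation}\label{eq:second}
R_\eta-(s+\epsilon)K_\eta=\rho(s)-\epsilon K_0+\Phi\epsilon^2-\mathcal E+o(\epsilon^2+|\eta|^2),
\end{equation}
where $\Phi=\frac12\sum_\sigma n_\sigma\kappa_\sigma\xi_\sigma^2$ and $\mathcal E=\frac12\langle\kappa_\sigma(\zeta-\epsilon\xi_\sigma)^2\rangle$.
\end{lemma}

The lemma is proved in Appendix~\ref{app:second}. It says that at price $s+\epsilon$, each piece should ideally start with offset $\epsilon\xi_\sigma$. We will see that this is always possible for $\epsilon<0$, and that a resonance makes it impossible for $\epsilon>0$.

\subsection{Analysis}
\begin{proof}[Proof of Theorem~\ref{th:sing}]
We use three facts about $\mathcal E$, valid for small $\eta$. The constants $c,c'>0$ do not depend on $(\epsilon,\eta)$.

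\emph{(i) If $\epsilon<0$ and $\eta=\epsilon\xi$, then $\mathcal E=0$.} Here $\eta_+\le\zeta_t\le\eta_-$. Whenever the reference walk reaches a threshold, the true walk therefore reaches its own corresponding threshold. So every piece has $\zeta=\eta_\sigma$.

\emph{(ii) Always, $\mathcal E\ge c|\eta-\epsilon\xi|^2$.} Suppose that a piece of type $\sigma$ begins with an output satisfying $\sigma\lambda(y)>0$. Then it ends at once, and the next piece has type $\sigma$ and offset $\eta_\sigma$. For each $\sigma$, the frequency of this event is bounded away from zero.

\emph{(iii) If $\theta_+-\theta_-$ is resonant and $\epsilon>0$, then $\mathcal E\ge c'\epsilon^2$.} Suppose that the resonant word has a positive sum; the other case is symmetric. Pass to a subword that takes the reference walk from $\theta_-$ exactly to $\theta_+$ through interior points. Pieces consisting of this word have frequency bounded away from zero. If such a piece has offset $\zeta$, the next one has type $+$ and offset $\zeta'=\min(\zeta,\eta_+)\le\zeta$. Consequently,
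\[
(\zeta-\epsilon\xi_-)^2+(\zeta'-\epsilon\xi_+)^2\ge\tfrac12\bigl(\zeta-\zeta'+\epsilon(\xi_+-\xi_-)\bigr)^2\ge\tfrac12\epsilon^2(\xi_+-\xi_-)^2 .
\]
Each piece belongs to at most two such pairs, which proves (iii).

Let $\eta(\epsilon)$ describe the optimal thresholds at price $s+\epsilon$. It tends to $0$ with $\epsilon$, by continuity of $p(s)$. For $\epsilon\uparrow0$, compare $\eta(\epsilon)$ with $\epsilon\xi$ in \eqref{eq:second}. Facts (i) and (ii) give
\begin{equation}\label{eq:left}
\eta(\epsilon)=\epsilon\xi+o(\epsilon),\qquad \rho(s+\epsilon)=\rho(s)-\epsilon K_0+\Phi\epsilon^2+o(\epsilon^2).
\end{equation}
Since $\rho$ is convex, this expansion implies that $\rho'$ has left derivative $2\Phi$. Thus, at every $s>0$, the continuous functions $\theta_+$, $-\theta_-$ and $-K(p(s))$ have positive left derivatives. They are therefore strictly increasing.

It follows that $s\mapsto K(p(s))$ is a decreasing homeomorphism onto $(0,\Gamma_0)$. By Theorem~\ref{th:gen} and \eqref{eq:rhoprime}, its inverse is $C'$. The width tends to $0$ as $s\to0$. It tends to $\infty$ as $s\to\infty$, since otherwise the thresholds would converge to an admissible pair, for which $K>0$. This proves the first sentence of the theorem.

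\emph{Part 1).} At a resonance, (ii) and (iii) give $\mathcal E\ge\frac c2|\eta-\epsilon\xi|^2+\frac{c'}2\epsilon^2$ for $\epsilon>0$. Substituting $\eta(\epsilon)$ in \eqref{eq:second}, we obtain
\[
\rho(s+\epsilon)\le\rho(s)-\epsilon K_0+(\Phi-c'/2)\epsilon^2+o(\epsilon^2),\qquad\epsilon\downarrow0 .
\]
Comparison with \eqref{eq:left} shows that $\rho'=-K(p(\cdot))$ is not differentiable at $s$. Its left derivative is finite and nonzero. Hence $C'$ is not differentiable at $\Gamma=K_0$.

\emph{Part 2).} As a function of the outputs, the stopping rule of the test depends only on $\sigma$ and the width. If the rules for widths $L_1<L_2$ differ, some word first exits the smaller interval at a distance in $[L_1,L_2)$ from its starting threshold. That distance is resonant. So near a width outside the closure of the resonant set, the rules are constant.

There, $t_\sigma,e_\sigma$ and $k_\sigma=\E[\sigma'(B-p_{\sigma'})]$ are polynomials in $p$. Also, $i_\sigma$ is the mutual information of a fixed binary-input channel, which is analytic in the prior on $(0,1)$. Thus $R$ and $K$ are analytic. By \eqref{eq:second} and (ii) with $\epsilon=0$, the Hessian of $R-sK$ is negative definite at $p(s)$. The implicit function theorem shows that $p(s)$ is analytic. Finally, $K(p(s))$ has derivative $-2\Phi\neq0$, so its inverse $C'$ is analytic.
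\end{proof}

\section{Summary and concluding remarks}\label{sec:end}
With feedback and an average cost on consecutive inputs, the capacity of a binary-input memoryless channel is determined by inputs that keep the decoder's belief between two thresholds. For the transition cost, this gave closed forms for the BSC and for the clocked Gaussian and Poisson channels. For positive finite channels, exact passages between the thresholds produce singularities, and these become dense at low transition rates when the log-likelihood ratios are incommensurable.

The capacities without feedback are not determined here. We also do not know the smallest variation budget for which two levels are optimal in the peak-limited Gaussian channel, since Theorem~\ref{th:gauss} gives only a sufficient condition.

\appendices
\section{Proof of Lemma~\ref{le:smooth}}\label{app:smooth}
Since $I=H_2-\mathsf PH_2$, the rate of a threshold input is the long-run average of $\E[H_2(\delta_t)-H_2(m_t)]$. For thresholds with logits $\pm\theta$, this is at least $\theta K$. Taking $\theta>s$ gives $\rho(s)\ge(1-s/\theta)R>0$. If $p_-=0$ or $p_+=1$, then \eqref{eq:bellman} at that endpoint would give $\rho(s)=0$. Hence both thresholds lie in $(0,1)$.

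For a function $f$ on $[0,1]$ and $\ell=\logit\delta$, define
\[
\hat f(\ell)=2\cosh(\ell/2)f(\delta),\qquad \mathsf Df=\tfrac14\hat f-\hat f''
\]
in the sense of distributions. For smooth $f$, one computes $\mathsf Df(\ell)=-(\delta\bar\delta)^{3/2}f''(\delta)$. Thus $\mathsf Df$ is a nonnegative measure when $f$ is concave.

For outputs with $w_0w_1>0$,
\[
2\cosh(\ell/2)\,q_\delta=\sqrt{w_0w_1}\;2\cosh\bigl((\ell+\lambda)/2\bigr).
\]
The other outputs contribute affine terms to $\mathsf Pf$. Hence $\mathsf{DP}f=\mathsf{SD}f$, where $(\mathsf Su)(\ell)=\int\sqrt{w_0w_1}\,u(\ell+\lambda)\,d\mu$. The operator $\mathsf S$ is convolution with a measure of mass $Z=\int\sqrt{w_0w_1}\,d\mu<1$.

We have $\mathsf DI\le\mathsf DH_2=\sqrt{\delta\bar\delta}\le\frac12$. Since $h'=\clip(G';-s,s)$ almost everywhere,
\[
\mathsf Dh\le\mathsf DG=\mathsf DI+\mathsf{SD}h .
\]
The measure $\mathsf Dh$ has compact support, and so it has finite mass. Iterating the inequality shows that $\mathsf Dh$ and $\mathsf DG$ have densities bounded by $1/(2(1-Z))$. Thus $G'$ is locally Lipschitz. The definition of $p_\pm$ gives $G'(p_\pm)=\mp s$, and hence $p_-<p_+$. \hfill$\blacksquare$

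\section{Proof of Lemma~\ref{le:second}}\label{app:second}
Write $\rho=\rho(s)$. Condition on the outputs before a piece of type $\sigma$ and offset $\zeta$. Number its times $1,\dots,\tau$, let $d=\delta_1$, and let $\sigma'$ be the type of the next piece. The pair $(\tau,\sigma')$ is a function of the outputs that does not depend on $\eta$.

We compare the \emph{true run} with a \emph{free run}. The free run repeats $B\sim\mathrm{Bernoulli}(d)$ without corrections, under the same rule $(\tau,\sigma')$.

Every output has probability bounded away from zero, and a fixed number of repetitions of an output with $\lambda>0$ ends any piece. Hence $\tau$ has uniformly geometric tails in both runs. Choose $N=N(\eta)\to\infty$ so slowly that the interior points visited by the reference walk in its first $N$ steps are farther than $2|\eta|$ from both thresholds. For a word with $\tau\le N$, the true run makes no correction before the end. Such a word has the same probability and the same posteriors in both runs.

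In particular, the conditional mean length and the probability of changing type tend uniformly to $t_\sigma$ and $e_\sigma$. The frequencies $n'_\sigma$ of the two types satisfy $\sum_\sigma n'_\sigma t_\sigma=1+o(1)$ and $n'_+e_+-n'_-e_-=o(1)$. They therefore converge to $n_\sigma=e_{-\sigma}/(e_-t_++e_+t_-)>0$.

For small $\eta$, the last correction of a piece, if any, is made at the threshold $\sigma'$. Thus
\begin{equation}\label{eq:sign}
|\delta_{\tau+1}-m_{\tau+1}|=\sigma'(m_{\tau+1}-\delta_{\tau+1}).
\end{equation}

\subsection{The reward to second order}
Let $\Lambda_\sigma$ be the tangent to $h$ at $p_\sigma$. It has slope $-\sigma s$ and equals $h$ beyond $p_\sigma$. Attach to the piece the quantity
\[
\mathcal A=\sum_{t=1}^\tau\bigl[I(\delta_t)-\rho-s|\delta_{t+1}-m_{t+1}|\bigr]+\Lambda_{\sigma'}(\delta_{\tau+1})-\Lambda_\sigma(d).
\]
The last two terms telescope, so $\langle\mathcal A\rangle=R_\eta-sK_\eta-\rho$. For the free run, define
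\[
F_\sigma(d)=I(B;Y^\tau)+\E[\Lambda_{\sigma'}(B)-\rho\tau]-\Lambda_\sigma(d).
\]
Substitute $I=G-\mathsf Ph$, and use optional stopping and \eqref{eq:sign}. Both $\E\mathcal A$ and $F_\sigma(d)$ become the expectation, in the respective run, of
\begin{equation}\label{eq:terms}
[G(d)-\rho-\Lambda_\sigma(d)]-\sum_{t=2}^\tau\Delta(m_t,\delta_t)+[\Lambda_{\sigma'}(m_{\tau+1})-h(m_{\tau+1})],
\end{equation}
where $\delta_t=m_t$ in the free run.

We claim that each term of \eqref{eq:terms} is $O(|\eta|^2)$. By Lemma~\ref{le:smooth}, the functions $G-\rho$, $h$ and $\Lambda_\pm$ differ by $O(|\eta|^2)$ within $O(|\eta|)$ of $p_\pm$. This handles the two brackets. A gap term vanishes if $\delta_t=m_t\in[p_-,p_+]$. Otherwise, $\delta_t$ is within $O(|\eta|)$ of a threshold $p_\omega$, and $\omega(m_t-\delta_t)\ge0$. Then $s|m_t-\delta_t|=\Lambda_\omega(\delta_t)-\Lambda_\omega(m_t)$, and the same estimate applies.

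The two runs agree on $\{\tau\le N\}$, and $\E[\tau;\tau>N]\to0$ in each. Therefore $\E\mathcal A=F_\sigma(d)+o(|\eta|^2)$.

For the free run, the bound on \eqref{eq:terms} holds with $|\zeta|$ in place of $|\eta|$. Hence $F_\sigma(d)=O(\zeta^2)$, so $F_\sigma(p_\sigma)=F'_\sigma(p_\sigma)=0$. Now $F_\sigma$ is an affine function plus the mutual information of the fixed channel $B\to Y^\tau$, whose two output laws differ. It is smooth, with $F_\sigma''<0$. Consequently, for some $\kappa_\sigma>0$,
\begin{equation}\label{eq:A}
\E\mathcal A=-\tfrac12\kappa_\sigma\zeta^2+o(|\eta|^2).
\end{equation}

\subsection{The cost to first order}
By \eqref{eq:RK}, the two equations $k_\sigma-K_0t_\sigma+e_\sigma(v_{-\sigma}-v_\sigma)=0$ have a solution $(v_-,v_+)$. Put $V_\sigma(x)=v_\sigma+\sigma(x-p_\sigma)$. Using \eqref{eq:sign}, define
\begin{align*}
\mathcal B&=\sum_{t=1}^\tau\bigl[|\delta_{t+1}-m_{t+1}|-K_0\bigr]+V_{\sigma'}(\delta_{\tau+1})-V_\sigma(d)\\
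&=\sum_{t=2}^\tau|\delta_t-m_t|-K_0\tau+V_{\sigma'}(m_{\tau+1})-V_\sigma(d).
\end{align*}
Then $\langle\mathcal B\rangle=K_\eta-K_0$. In the free run, the second expression has mean
\[
\Psi_\sigma(d)=\E[V_{\sigma'}(B)-K_0\tau]-V_\sigma(d).
\]
This function is affine in $d$, and $\Psi_\sigma(p_\sigma)=0$ by the choice of $v_\pm$.

Consider a word with $\tau=n>N$. Along it, the logits in the two runs differ by at most $2|\eta|$. Its two probabilities therefore differ by a factor $e^{O(n|\eta|)}$. The two values of $\mathcal B$ are $O(n)$ and differ by $O(n|\eta|)$. Since $\E[\tau^2;\tau>N]\to0$ in both runs, $\E\mathcal B=\Psi_\sigma(d)+o(|\eta|)$.

It remains to find the signs of the slopes. Let $D=V_+-V_-$, which is increasing. For $x\in\{0,1\}$, in the free run of the indicated type,
\begin{align*}
\Psi_+(x)&=-K_0\E[\tau|B=x]-\Pr[\sigma'=-|B=x]\,D(x),\\
\Psi_-(x)&=-K_0\E[\tau|B=x]+\Pr[\sigma'=+|B=x]\,D(x).
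\end{align*}
Recall that $K_0>0$. The equation $\Psi_-(p_-)=0$ forces $D(1)>0$. Then $\Psi_+(1)<0$, so $\Psi_+$ has negative slope. Likewise, $\Psi_+(p_+)=0$ forces $D(0)<0$. Then $\Psi_-(0)<0$, so $\Psi_-$ has positive slope. Hence there are $\xi_-<0<\xi_+$ such that
\begin{equation}\label{eq:B}
\E\mathcal B=-\kappa_\sigma\xi_\sigma\zeta+o(|\eta|).
\end{equation}

The errors in \eqref{eq:A} and \eqref{eq:B} are uniform over the pieces. Averaging $\mathcal A-\epsilon\mathcal B$ and completing the square gives \eqref{eq:second}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:Q}}\label{app:Q}
Let $s$ and $p$ be the optimal price and thresholds for $\Gamma$. The invariant law of $(\delta_t)$ is concentrated on
\[
\mathcal S=\{d:\logit d-\logit p_-\in\mathcal O(L(\Gamma))\},
\]
and it gives positive mass to every point of $\mathcal S$.

\emph{Necessity.} Drive any $Q$-graph by the outputs of the optimal input. The belief $m$ and the node $Q$ form a Feller chain on a compact space, so they have an invariant law. Given $(m,Q)$ with this law, draw $X^-\sim\mathrm{Bernoulli}(m)$, and then draw $X$ by the threshold rule. By Bayes' rule, $(X,g(Q,Y))$ has the law of $(X^-,Q)$. Also $\Pr[X\ne X^-]=\Gamma$. With $\delta=\clip(m;p_-,p_+)$,
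\[
U_g(\Gamma)\ge I(X;Y|Q)=\E I(\E[\delta|Q])\ge\E I(\delta)=C(\Gamma).
\]
By strict concavity, equality requires $\delta$ to be a function of $Q$. Hence $|\mathcal Q|\ge|\mathcal S|$.

\emph{Sufficiency.} We use a dual bound of the kind described in \cite[Sec.~4.5]{survey}. If $\mathcal S$ is finite, take $\mathcal Q=\mathcal S$ and $g(d,y)=\clip(b(d,y);p_-,p_+)$. Let $T_d$ be the tangent to $h$ at $d$. Since $h$ is affine beyond the thresholds, $T_{g(d,y)}$ is the tangent at $b(d,y)$.

Consider the affine function whose values at $x=0,1$ are
\[
D(W_x\|q_d)+\sum_yW_x(y)\,T_{g(d,y)}(x),
\]
where $D(\cdot\|\cdot)$ is relative entropy. It majorizes $G=I+\mathsf Ph$ and touches it at $d$. By Lemma~\ref{le:smooth}, it equals $\rho(s)+T_d$. Therefore every law admitted in $U_g(\Gamma)$ satisfies
\begin{align*}
I(X;Y|Q)\le\E D(W_X\|q_Q)&=\rho(s)+\E[T_Q(X)-T_{g(Q,Y)}(X)]\\
&\stackrel{(a)}=\rho(s)+\E[T_Q(X)-T_Q(X^-)]\stackrel{(b)}\le\rho(s)+s\Gamma=C(\Gamma).
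\end{align*}
Here $(a)$ is stationarity, and $(b)$ holds because the slopes lie in $[-s,s]$. \hfill$\blacksquare$

\section{Proofs of the corollaries}\label{app:cor}
\begin{proof}[Proof of Corollary~\ref{co:bsc}]
Uniqueness and symmetry give $\logit p_\pm=\pm L/2$. By Theorem~\ref{th:sing}, every $L>0$ occurs. Identify each cycle that starts at $p_+$ with its mirror image. The logit then moves on $\ell_0,\dots,\ell_{k-1}$, and it returns to $\ell_0$ on leaving at either end.

Put $c_j=\cosh(\ell_j/2)$, $f_j=\sinh((k-j)a/2)$ and $\beta=\sqrt{\alpha\bar\alpha}$. The up and down probabilities at $j$ are $\beta c_{j\pm1}/c_j$. Under the weights $u_j=c_jf_j$, the net flow from $j$ to $j+1$ is $\beta(f_jc_{j+1}-f_{j+1}c_j)$. This does not depend on $j$, because $c$ and $f$ solve the same recurrence $x_{j+1}+x_{j-1}=2\cosh(a/2)x_j$. Since $f_k=0$, it equals the flow from the top back to $\ell_0$. Thus $u_j/S$ is the stationary law, which gives the rate.

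The normalized flow is $\phi=\beta f_{k-1}c_k/S=(\frac12-\alpha)c_k/S$. Let $d$ have logit $\ell_k$. Corrections at the top cost $\phi(d-p_+)$ per use. The posterior is a martingale between corrections, so stationarity of the mean in the folded chain shows that corrections at the bottom cost $\phi(d-p_-)$. The total is $\phi(2d-1)=\phi\tanh(\ell_k/2)$, which is the stated $\Gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:dich}]
By Theorems~\ref{th:sing} and \ref{th:Q}, it suffices to study the orbits and the resonant set. In case 1), all sums lie in a lattice. The orbits are then finite and the resonant set is locally finite.

In case 2), $\lambda$ takes values of both signs, and some positive and negative pair must have an irrational quotient. The length $a_++a_-$ plays the same role here as in the periodicity theorem of Fine and Wilf \cite{FW}. The map
\[
x\mapsto x+a_+\quad(x<a_-),\qquad x\mapsto x-a_-\quad(x\ge a_-)
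\]
is an irrational rotation of $[0,a_++a_-)$, so its forward orbits are dense. Hence $\mathcal O(L)$ is infinite for $L\ge a_++a_-$. If $x$ is in the rotation orbit of $0$, then every number $x+ja_+>a_++a_-$ with integer $j\ge1$ is resonant. These numbers are dense in $[a_++a_-,\infty)$.

In case 3), let $L<a_++a_-$. The only step from $x$ that can remain in $[0,L]$ is the rotation step. The rotation orbits of $0$ and $L$ both eventually enter $(L,a_++a_-)$, so $\mathcal O(L)$ is finite. If $L'\le L$ is resonant, then $L'$ or $L-L'$ belongs to $\mathcal O(L)$. Hence only finitely many resonances lie in $(0,L]$.
\end{proof}

\end{document}
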